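# Near-Optimal Noise for Differentially Private SGD with a Few JL Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-SGD-JL (Bu et al., 2021) estimates per-sample gradient norms from $r$ Jacobian-vector products per step. Its sensitivity is heavy-tailed, and its privacy curve has no Gaussian limit. We show that a better analysis cannot repair this: over $T$ steps and $E$ epochs, $(1,\delta)$-DP forces it to accumulate noise $\tilde\Omega(\sqrt T\,(E/\delta)^{1/r})$. We give an algorithm with the same number of forward and backward passes that needs only $\tilde O(E+\delta^{-1/r})$. When the batches are public and large, this is optimal up to logarithms among all adaptive black-box algorithms. In the central limit regime, where DP-SGD-JL loses all privacy for every fixed $r$, a single projection gives Gaussian differential privacy at least as strong as that of DP-SGD with exact clipping.

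## 1 Introduction

DP-SGD [1] limits each example's influence by clipping its gradient, and computing the required norms is expensive. Bu et al. [2] estimate all the norms in a batch from $r$ Johnson–Lindenstrauss (JL) projections, treating the network as a black box. The sensitivity of a step then becomes the random variable $Z=(\chi_r^2/r)^{-1/2}$.

Their main theorem says that $T$ steps with sampling rate $p$ and noise multiplier $\sigma$ are $F_1$-DP, where
$$F_1=\min\{f_1^{\otimes T},(f_1^{\otimes T})^{-1}\}^{**},\qquad f_1=p\,\mathsf T\big(Z,N(0,1)\,\|\,Z,N(Z/\sigma,1)\big)+(1-p)\,\mathrm{Id}.\tag{1}$$
They observe that the central limit theorems of [3,4] do not apply, and suggest that the true privacy may be much better than (1).

Three lines of work are close to ours.

- **Randomized clipping.** Ullah et al. [5] extend (1) to the Hutchinson and Hutch++ estimators, and Zhang [6] sharpens their accounting. Both keep independent noise and memoryless clipping. For a rank-one gradient, Hutchinson's estimate has the JL law, so our lower bound for DP-SGD-JL also applies to that variant.
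- **Correlated noise.** Tree aggregation [7,8] was brought to private training, with restarts, in [9]. Gaussian mixtures were used to account for sampling with correlated noise in [10]. These works assume exact clipping.
- **Individual accounting.** Feldman and Zrnic [11] drop an example when its exact squared gradient norms exhaust a budget. Yu et al. [12] reuse stale norms for accounting but still clip exactly.

As in the literature on correlated noise, we compare algorithms by their *accumulated noise*. This is the largest per-coordinate standard deviation of the noise in a partial sum of gradients, in units of the clipping norm. For DP-SGD and DP-SGD-JL it equals $\sigma\sqrt T$. We write $E=pT\ge1$ for the number of epochs and $N$ for a public bound on the number of examples. Tildes hide powers of $\log(NT/\delta)$ and of a slack parameter $1/\gamma$.

| Algorithm, with $r$ projections per step | Accumulated noise for $(1,\delta)$-DP |
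|---|---|
| DP-SGD-JL, under any analysis | $\tilde\Omega\big(\sqrt T(E/\delta)^{1/r}\big)$ |
| Filter, independent noise | $\tilde O\big(E+\sqrt T\,\delta^{-1/r}\big)$ |
| JL clipping, block noise | $\tilde O\big(E+(E/\delta)^{1/r}\big)$ |
| **Filter, block noise** | $\tilde O\big(E+\delta^{-1/r}\big)$ |
| Any black-box algorithm with large public batches | $\tilde\Omega\big(E+\delta^{-1/r}\big)$ |

### 1.1 Our Contributions and Techniques

- **A curve that dominates (1).** DP-SGD-JL is exposed by its single worst underestimate of a norm. Correlating the noise within blocks of $W$ steps makes privacy depend only on block sums of the sensitivities. With the clipping rule of [2] unchanged, and accumulated noise larger by a factor at most $1+\gamma$, we obtain a curve $F_W\succeq F_1$ (Theorem 3.1). For $r\ge2$ it gives a Gaussian limit.
- **A filter on estimated norms.** Memoryless clipping gives a large gradient $E$ chances to pass unnoticed. Our filter leaves it essentially one (Theorem 3.2). It is private for every loss, and on 1-Lipschitz losses it alters no gradient, with high probability.
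- **Lower bounds.** The curve (1) is exact for DP-SGD-JL when $p=1$, so the algorithm has to change (Proposition 3.3). The term $\delta^{-1/r}$ is necessary even with adaptive projections and many backward passes (Theorem 3.3).

The results are theoretical, and we report no experiments. Block noise makes individual updates noisier although it preserves the accuracy of their partial sums. The filter discards examples with persistently large gradients, so JL clipping is the appropriate rule when such gradients are common.

## 2 The Algorithm

### 2.1 JL estimates

Let $G$ be the matrix whose rows are the gradients in a batch. A Jacobian-vector product (jvp) returns $Gv$, and a vector-Jacobian product (vjp) returns $G^\top u$. If $V$ is an $r\times d$ standard Gaussian matrix, then $r$ jvps give $M=\|Vg\|/\sqrt r$ for every row $g$. This estimate has the law of $\|g\|/Z$.

**Proposition 2.1.** Let $K,\ell>0$ and $0<\gamma\le1$. Then:

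1. $\frac12\min\{1,K^{-r}\}\le\Pr[Z\ge K]\le(\sqrt e/K)^r$.
2. $\mathbb EZ^{-2}=1$, $\mathbb EZ^{-4}\le3$, and $\Pr[1/Z>1+\sqrt{2\ell/r}]\le e^{-\ell}$.
3. $\mathbb E\exp(\beta Z^{-2})\le1+(1+\gamma)\beta$ for $\beta=\gamma/4$.

*Proof.* The upper tail bounds in items 1 and 2 are the standard Chernoff bounds for $\chi_r^2$, and $\mathbb EZ^{-4}=1+2/r$. The Gaussian density decreases radially. So for $K\ge1$, the ball of radius $\sqrt r/K$ has at least $K^{-r}$ times the mass of the ball of radius $\sqrt r$, which is at least $1/2$. Finally, $(1-2\beta/r)^{-r/2}\le(1-2\beta)^{-1/2}\le1+\beta+3\beta^2$ for $\beta\le1/4$. ∎

### 2.2 Algorithm

We normalize the clipping norm to 1. Batches are either Poisson samples of rate $p$ or follow a fixed public schedule. Neighboring datasets differ by adding or removing one example, as in the analysis of [2].

Divide the $T$ steps into $J$ blocks of length $W=2^h$. A *node* is a dyadic subinterval of a block, so each block has $h+1$ levels of nodes. Fix $0<\gamma\le1$. If $W=1$, every node has noise scale $\tau_I=\sigma$. Otherwise set
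$$\tau_I^2=\begin{cases}(1+\gamma)\sigma^2W&\text{if $I$ is a whole block},\\(1+1/\gamma)\,h\sigma^2W&\text{otherwise.}\end{cases}$$
In both cases,
$$\sum_{I\ni t}\tau_I^{-2}=\frac1{\sigma^2W}\quad\text{for every step }t.\tag{2}$$
The filter uses a parameter $\ell\ge1$ and thresholds
$$c=1+\sqrt{2\ell/r},\qquad H=(1+\gamma)E+4\ell/\gamma.$$

> **Algorithm 1.** Start with all counters $U_i=0$. For $t=1,\dots,T$:
>
> 1. Take a batch $S_t$ and draw a fresh $V_t$. With $r$ jvps, compute the norm estimates $M_{i,t}$ of $g_{i,t}=\nabla\mathcal L(\theta_{t-1};X_i)$ for $i\in S_t$.
> 2. Choose weights by one of two rules.
>    - **Clip:** $w_{i,t}=\min\{1,1/M_{i,t}\}$.
>    - **Filter:** add $M_{i,t}^2$ to $U_i$. If $M_{i,t}>c$ or $U_i>H$, retire example $i$ permanently. Set $w_{i,t}=0$ if $i$ is retired, and $w_{i,t}=1$ otherwise.
> 3. With one vjp, compute $x_t=\sum_{i\in S_t}w_{i,t}g_{i,t}$.
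> 4. For each node $I$ ending at $t$, release $y_I=\sum_{s\in I}x_s+\tau_I\xi_I$, with independent $\xi_I\sim N(0,I_d)$.
> 5. Let $\hat s_t$ be the sum of $y_I$ over the completed blocks and the at most $h$ nodes in the binary decomposition of the remaining steps up to $t$. Set $\theta_t=\theta_0-\eta\hat s_t$.

Any update computed from the released values, such as Adam, is equally private. The extra memory is $O(h+1)$ vectors and, for the filter, one private counter and flag per example. With $W=1$ and the Clip rule, Algorithm 1 is DP-SGD-JL.

The noise in $\hat s_t$ has variance at most $(1+\gamma)\sigma^2T\,(1+h^2/(\gamma J))$. Hence
$$J\ge h^2/\gamma^2\quad\Longrightarrow\quad\text{accumulated noise}\le(1+\gamma)\sigma\sqrt T.\tag{3}$$
For simplicity let $T$ be a power of two. By *long blocks* we mean the largest $W$ with $J\ge\gamma^{-2}\log_2^2T$, or $W=1$ if there is none. Then (3) applies and $J=\tilde O(1)$.

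## 3 Privacy Analysis

### 3.1 $f$-DP preliminaries

The tradeoff function $\mathsf T(P\|Q)(\alpha)$ is the least type II error of a test of $P$ against $Q$ with type I error at most $\alpha$. An algorithm is $f$-DP if its tradeoff function on every neighboring pair is at least $f$ pointwise, written $\succeq f$. We write $\otimes$ for the product of experiments, $\mathrm{Id}(\alpha)=1-\alpha$, and $^{**}$ for the convex envelope. Put $G_\mu=\mathsf T(N(0,1)\|N(\mu,1))$.

We use three standard facts [3,13].

- Post-processing can only raise a tradeoff function.
- If step $j$ has tradeoff at least $f_j$ given every history, the transcript has tradeoff at least $\bigotimes_jf_j$.
- An inequality between tradeoff functions is equivalent to the reverse inequality between the divergences $\int(dQ-\kappa\,dP)_+$ for all $\kappa\ge0$. It can therefore be averaged over a revealed variable that has the same law under both hypotheses.

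**Definition 3.1.** Let $P$ and $Q$ be the output laws on $D$ and $D\cup\{X_0\}$. An algorithm is *$(\mu,\delta)$-GDP* if, for every such pair, some law $\tilde Q$ within total variation $\delta$ of $Q$ satisfies $\mathsf T(P\|\tilde Q)\succeq G_\mu$.

Since $G_\mu$ is symmetric, this implies $(\varepsilon,\Phi(\mu/2-\varepsilon/\mu)+e^\varepsilon\delta)$-DP in both directions. In particular, for $\delta\le1/e$, taking $\mu\le1/(2\sqrt{\ln(1/\delta)})$ gives $(1,4\delta)$-DP.

**Proposition 3.1** (Fully adaptive Gaussian composition [14,15]). Let $Y_j=\xi_j$ under $P$ and $Y_j=u_j(Y_{<j})+\xi_j$ under $Q$, where the $\xi_j$ are finitely many independent standard Gaussian vectors. If $\sum_j\|u_j\|^2\le\mu^2$ on every path, then $\mathsf T(P\|Q)\succeq G_\mu$.

**Proposition 3.2** (Chernoff). If independent variables in $[0,K]$ have total mean at most $m$, their sum exceeds $(1+\gamma)m+K\ell/\gamma$ with probability at most $e^{-\ell}$.

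*Proof.* Apply Markov's inequality to the exponential of $\gamma/K$ times the sum, using $e^x\le1+(1+\gamma)x$ on $[0,\gamma]$. ∎

We also use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $x$ with probability at most $1/x$.

### 3.2 Proof of privacy for Algorithm 1

Fix $D$ and $D'=D\cup\{X_0\}$. Put $g_t=\nabla\mathcal L(\theta_{t-1};X_0)$ and $L_t=\|g_t\|$, and let $b_t$ indicate that $X_0$ is in batch $t$. These can be defined under both hypotheses.

We generate the projections as $V_t=\tilde V_tO_t$. Here the $\tilde V_t$ are independent Gaussian matrices, and $O_t$ is an orthogonal matrix, determined by $\theta_{t-1}$, that sends $g_t$ to $L_te_1$. This does not change the law of the algorithm. The variables $Z_t=\sqrt r/\|\tilde V_te_1\|$ are independent copies of $Z$, and $M_{0,t}=L_t/Z_t$.

Let $\omega$ consist of all the $\tilde V_t$ and the batch memberships of the examples in $D$. Given $\omega$, the contributions of those examples are determined by earlier releases. Subtract them from $y_I$ and divide by $\tau_I$, and call the result $Y_I$. The output is the same function of $(\omega,Y)$ under both hypotheses. Under $D$ we have $Y_I=\xi_I$. Under $D'$ we have
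$$Y_I=\xi_I+\tau_I^{-1}\sum_{t\in I}z_t,\qquad z_t=b_tw_{0,t}g_t.$$

Let $A_j$ be the sum of $\|z_t\|$ over block $j$. The nodes of each level partition the block, so (2) gives
$$\sum_{I\subseteq\text{block }j}\Big\|\tau_I^{-1}\sum_{t\in I}z_t\Big\|^2\le\frac{A_j^2}{\sigma^2W}.\tag{4}$$

**Lemma 3.1.** Suppose that, for all $D$ and $X_0$, we have $\sum_jA_j^2\le\Delta^2$ with probability at least $1-\delta$ under $D'$. Then Algorithm 1 is $(\Delta/(\sigma\sqrt W),\delta)$-GDP.

*Proof.* Modify the run on $D'$ by setting $z_t=0$ from the first step at which the running value of $\sum_jA_j^2$ would exceed $\Delta^2$. With shared randomness, the two runs agree with probability at least $1-\delta$.

Given $\omega$ and all the $b_t$, each shift in the modified run is a function of earlier $Y$'s. By (4), the squared shifts sum to at most $\Delta^2/(\sigma^2W)$ on every path. Apply Proposition 3.1 and average. ∎

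For the Clip rule, let $\vec Z=(Z_1,\dots,Z_W)$, let $b_1,\dots,b_W$ be independent Bernoulli($p$) variables that are not revealed, and define
$$f_W=\mathsf T\Big(\vec Z,N(0,1)\ \Big\|\ \vec Z,N\Big(\tfrac1{\sigma\sqrt W}\textstyle\sum_{t\le W}b_tZ_t,\,1\Big)\Big),\qquad F_W=\min\{f_W^{\otimes J},(f_W^{\otimes J})^{-1}\}^{**}.$$
For $W=1$ this is (1).

**Theorem 3.1** (Clip rule). With Poisson sampling, the following hold for every loss and every $r\ge1$.

**(a)** Algorithm 1 is $F_W$-DP, and $F_W\succeq F_1$.

**(b)** Let $0<\delta<1$, $K=\sqrt e\,(2E/\delta)^{1/r}$ and $m=\mathbb E\min\{Z,K\}$. Algorithm 1 is $(\mu,\delta)$-GDP with
$$\mu=\frac{(1+\gamma)mE+JK\ln(2J/\delta)/\gamma}{\sigma\sqrt T}.$$

*Proof.* The Clip rule gives $\|z_t\|\le b_tZ_t$.

(a) Fix $\omega$ and the outputs of earlier blocks. For the bits $b$ of the current block, put $\Delta_b=\sum_tb_tZ_t/(\sigma\sqrt W)$. Take a test on this block with type I error $\alpha$. The null law does not depend on $b$. By (4) and Proposition 3.1, the power given $b$ is at most $\Phi(\Phi^{-1}(\alpha)+\Delta_b)$.

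The bits $b$ are independent of the conditioning, so the power is at most $\mathbb E_b\Phi(\Phi^{-1}(\alpha)+\Delta_b)$. This is the power of the level-$\alpha$ threshold test of $N(0,1)$ against the mixture $N(\Delta_b,1)$. The block's tradeoff is therefore at least that of this one-dimensional pair.

Composing the blocks and averaging over $\omega$ gives $\mathsf T(P\|Q)\succeq f_W^{\otimes J}$. Taking inverses covers the other direction.

The curve $f_1^{\otimes W}$ compares $(Z_t,\xi_t)_{t\le W}$ with $(Z_t,\xi_t+b_tZ_t/\sigma)_{t\le W}$. Summing the second coordinates and dividing by $\sqrt W$ produces the pair defining $f_W$. Thus $f_W\succeq f_1^{\otimes W}$, and so $F_W\succeq F_1$.

(b) By Proposition 2.1, some $b_tZ_t$ exceeds $K$ with probability at most $\delta/2$. Apply Proposition 3.2 to $b_t\min\{Z_t,K\}$ in each block. With probability at least $1-\delta$, every block then satisfies
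$$A_j\le(1+\gamma)mpW+K\ln(2J/\delta)/\gamma.$$
Lemma 3.1 finishes the proof. ∎

We turn to the Filter rule. Call step $t$ *accepted* if $b_tw_{0,t}=1$. Put
$$H_K=(1+\gamma)H+6K^2\ell/\gamma,\qquad \Lambda=2\sqrt e\,c.$$
The next two lemmas turn the tests on estimated norms into bounds on true norms.

**Lemma 3.2.** Let $\pi_t=b_t$ if the schedule is fixed or conditioned on, and $\pi_t=p$ under Poisson sampling. Fix $K>0$. With probability at least $1-e^{-\ell}$, every accepted step $t$ satisfies
$$\sum_{s\le t}\pi_sL_s^2\,\mathbf 1\{L_s\le K\}\le H_K.$$

*Proof.* Put $\beta=\gamma/(3K^2)$. If $L_s\le K$, then $e^{-x}\le1-x+x^2/2$ and Proposition 2.1 give
$$\mathbb E\big[e^{-\beta b_sM_{0,s}^2}\mid\text{past}\big]\le1-\beta\pi_sL_s^2+\tfrac32\beta^2\pi_sL_s^4\le e^{-\beta(1-\gamma/2)\pi_sL_s^2}.$$
Hence
$$\exp\Big(\beta\sum_{s\le t}\mathbf 1\{L_s\le K\}\big[(1-\gamma/2)\pi_sL_s^2-b_sM_{0,s}^2\big]\Big)$$
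is a supermartingale. By Ville's inequality it stays below $e^\ell$ with probability at least $1-e^{-\ell}$.

At an accepted step, $\sum_{s\le t}b_sM_{0,s}^2\le H$. The sum in the lemma is then at most $(H+\ell/\beta)/(1-\gamma/2)\le H_K$. ∎

**Lemma 3.3.** Let $R$ be the sum of $L_t$ over accepted steps with $L_t>\Lambda$. Then $\Pr[R>\Lambda\delta^{-1/r}]\le\delta$ for every $\delta>0$.

*Proof.* Let $R_t$ be the partial sum up to step $t$, and define
$$\Psi_t=(1+R_t/\Lambda)^r\,\mathbf 1\{X_0\text{ is not retired after step }t\}.$$
This can increase only when $b_t=1$ and $L_t>\Lambda$. At such a step, survival requires $Z_t\ge L_t/c$, which has probability at most $(\Lambda/(2L_t))^r$. The conditional mean of $\Psi_t$ is therefore at most
$$\Psi_{t-1}\Big[\Big(1+\frac{L_t}{\Lambda+R_{t-1}}\Big)\frac{\Lambda}{2L_t}\Big]^r\le\Psi_{t-1}\Big[\frac{\Lambda}{2L_t}+\frac12\Big]^r\le\Psi_{t-1}.$$
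So $\Psi_t$ is a supermartingale. If $R>0$, it equals $(1+R/\Lambda)^r$ at the last accepted step. Apply Ville's inequality. ∎

**Theorem 3.2** (Filter rule). The following hold for every $r\ge1$.

**(a) Accuracy.** Suppose all gradients have norm at most 1. Suppose the batches are Poisson with $pT=E$, or fixed with each example used at most $E$ times. Then no example is retired, with probability at least $1-N(T+1)e^{-\ell}$.

**(b) Privacy.** Suppose a fixed schedule uses each example at most $k$ times per block. For every loss and every $0<\delta<1$, Algorithm 1 is $(\mu,\delta+e^{-\ell})$-GDP with
$$\mu=\frac{\sqrt{kH_\Lambda}+\Lambda\delta^{-1/r}}{\sigma\sqrt W}.$$
Under Poisson sampling it is $(\mu,\delta+(J+1)e^{-\ell})$-GDP with $k=(1+\gamma)pW+\ell/\gamma$.

**(c) Privacy with independent noise.** Let $W=1$, use Poisson sampling, and fix $K>0$ and an integer $\lambda\ge2$. For every loss, $Q$ is within total variation $(\sqrt e\,c/K)^r+e^{-\ell}$ of a law $\tilde Q$ whose order-$\lambda$ Rényi divergences satisfy
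$$\max\{D_\lambda(\tilde Q\|P),D_\lambda(P\|\tilde Q)\}\le\frac{\lambda pH_K}{2\sigma^2}\exp\Big(\frac{\lambda^2K^2}{2\sigma^2}\Big).$$

*Proof.* (a) Each estimate exceeds $c$ with probability at most $e^{-\ell}$. Put $\beta=\gamma/4$. Applying Proposition 2.1(3) step by step gives $\mathbb Ee^{\beta U_i}\le e^{(1+\gamma)\beta E}$ in both sampling models. Hence $\Pr[U_i>H]\le e^{-\ell}$. Take a union bound.

(b) Split each $A_j$ according to whether $L_t\le\Lambda$. By Cauchy–Schwarz and Lemma 3.2, the vector of small parts has Euclidean norm at most $\sqrt{kH_\Lambda}$, except with probability $e^{-\ell}$. The vector of large parts has norm at most $R$. Apply Lemmas 3.3 and 3.1.

Under Poisson sampling, condition on the schedule. By Proposition 3.2, some block uses $X_0$ more than $k$ times with probability at most $Je^{-\ell}$.

(c) Let $\iota_t$ indicate that $L_t\le K$ and $p\sum_{s\le t}L_s^2\mathbf 1\{L_s\le K\}\le H_K$. This is a function of the earlier releases. Let $\tilde Q$ be the output law when $z_t$ is replaced by $\iota_tz_t$.

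The two runs differ only if some accepted step has $\iota_t=0$. For a step with $L_t>K$ to be accepted, the first sampled step of that kind must pass the test $M_{0,t}\le c$. This has probability at most $(\sqrt e\,c/K)^r$. The remaining case has probability at most $e^{-\ell}$ by Lemma 3.2.

Given $\omega$ and $Y_{<t}$, the bit $b_t$ is fresh. So $Y_t$ has law
$$(1-p_t)N(0,I_d)+p_tN(g_t/\sigma,I_d)$$
in the modified run, for some $p_t\le p\iota_t$. By [16], both Rényi divergences between this law and $N(0,I_d)$ are at most
$$\frac1{\lambda-1}\ln\mathbb E\exp\Big(\tbinom B2\frac{L_t^2}{\sigma^2}\Big),\qquad B\sim\mathrm{Bin}(\lambda,p_t).$$
Use $e^x\le1+xe^{x_0}$ for $0\le x\le x_0$, together with $\mathbb E\binom B2=\binom\lambda2p_t^2$. This bounds the last display by
$$\iota_t\,\frac{\lambda p^2L_t^2}{2\sigma^2}\,e^{\lambda^2K^2/(2\sigma^2)}.$$
On every path, $\sum_t\iota_tpL_t^2\le H_K$. Rényi costs that are determined by the history, and whose sum is bounded on every path, compose to that bound [11]. Averaging over $\omega$ completes the proof. ∎

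**Remark 3.1.** On 1-Lipschitz losses, the algorithm in (c) produces exactly the iterates of DP-SGD, outside the failure event in (a). The worst-case Rényi cost of DP-SGD is at least $\lambda pE/(2\sigma^2)$, by Jensen's inequality in the formula above. Part (c) matches this within a factor $(1+\gamma)^2+o(1)$ when $K\ge1$, $K^2\ell/\gamma=o(E)$ and $\lambda K=o(\sigma)$.

**Remark 3.2.** Theorem 3.2 uses only moment and Chernoff bounds for $M^2/\|g\|^2$. By Jensen's inequality, they also hold for convex combinations of copies of $\chi_r^2/r$. The theorem therefore covers the Hutchinson estimator of [5] as well.

### 3.3 Effect of JL dimension on privacy

#### Upper bounds

**Corollary 3.1.** With long blocks, Algorithm 1 has accumulated noise at most $(1+\gamma)\sigma\sqrt T$. It is $(\mu,\delta)$-GDP with
$$\mu\,\sigma\sqrt T\le\begin{cases}(1+\gamma)mE+\tilde O\big((E/\delta)^{1/r}\big)&\text{for Clip},\\(1+\gamma)^2E+\tilde O\big(\delta^{-1/r}\big)&\text{for Filter with }\ell=\ln(4NT/\delta).\end{cases}$$
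The Filter bound also holds for a fixed cyclic schedule. With $W=1$ and Poisson sampling, Filter is $(1,\delta)$-DP for some $\sigma=\tilde O(p\sqrt T+\delta^{-1/r})$.

*Proof.* The Clip bound is Theorem 3.1(b). For Filter, apply Theorem 3.2(b) with $\delta/2$, and multiply by $\sigma\sqrt T=\sigma\sqrt W\sqrt J$. Both $kJ$ and $H_\Lambda$ are at most $(1+\gamma)^2E+\tilde O(1)$.

For the last claim, use Theorem 3.2(c) with $K=\sqrt e\,c\,\delta^{-1/r}$, $\lambda=\lceil1+2\ln(1/\delta)\rceil$ and $\sigma^2=\max\{\lambda^2K^2,2\lambda pH_K\}$. The Rényi cost is at most $1/2$, which gives $(1,O(\delta))$-DP. Rescale $\delta$. ∎

For $r\ge2$ we have $m\le\mathbb EZ<\infty$, and for $r=1$ we have $m=O(\ln(2E/\delta))$. This proves the upper bounds in the table. Since $(E/\delta)^{1/(r+1)}\le\max\{E,\delta^{-1/r}\}$, Clip with one extra projection matches the rate of Filter.

**Corollary 3.2** (Gaussian limit). Fix $r$ and $\sigma$. Let $T\to\infty$ with $p\sqrt T\to\nu\in(0,\infty)$ and $N\le T^{O(1)}$. Use long blocks with $\gamma=1/\log_2T$ and $\ell=\ln^2T$. The accumulated noise is at most $(1+o(1))\sigma\sqrt T$, and:

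- for $r\ge2$, Clip is $(\nu\,\mathbb EZ/\sigma+o(1),\,T^{-\kappa})$-GDP for every $0<\kappa<(r-1)/2$;
- for $r\ge1$, Filter is $(\nu/\sigma+o(1),\,T^{-\kappa})$-GDP for every $0<\kappa<r/2$.

*Proof.* Here $E\sim\nu\sqrt T$. In the stated ranges of $\kappa$, all the additive terms from Theorems 3.1(b) and 3.2(b) are $o(E)$. ∎

For comparison, DP-SGD with exact clipping has limiting parameter $\nu\sqrt{e^{1/\sigma^2}-1}>\nu/\sigma$ [4]. The factor $\mathbb EZ$ for Clip is the mean length to which that rule scales a very large gradient.

#### Lower bounds for DP-SGD-JL

**Proposition 3.3.**

**(a)** If DP-SGD-JL is $(\varepsilon,\delta)$-DP with $E\ge1$ and $\delta<1/12$, then
$$\sigma\ge\frac{(E/(12\delta))^{1/r}}{\sqrt{2(\varepsilon+\ln(T/\delta))}}.$$

**(b)** In the regime of Corollary 3.2, its worst-case total variation distance between neighbors tends to 1.

**(c)** For $p=1$, the curve $F_1$ is the pointwise infimum of its tradeoff functions over all neighboring datasets.

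*Proof.* Use $d=1$ and linear losses. A sampled example with gradient $\pm u$, where $u>0$, contributes $\pm\min\{u,Z_t\}$.

Let the examples in $D$ have zero gradient, and let $X_0$ have gradient $K$. Test whether some noisy batch sum exceeds $K$. The type I error is at most $\frac T2e^{-K^2/(2\sigma^2)}$. By Proposition 2.1, the power is at least $1-\exp(-\frac E4\min\{1,K^{-r}\})$.

For (a), take $K=\sigma\sqrt{2(\varepsilon+\ln(T/\delta))}$. Privacy bounds the power by $3\delta/2$, which forces $K^{-r}\le12\delta/E$. For (b), take $K=2\sigma\sqrt{\ln T}$.

For (c), fix a grid $0<u_1<\dots<u_k$. For each $j$, put in $D$ exactly $n^2$ examples with gradient $u_j+1/n$ and $n^2$ with gradient $-u_j$. Their total contribution is $n\cdot\#\{j:u_j<Z_t\}$, unless $Z_t$ lies in some interval $(u_j,u_j+1/n)$. Give $X_0$ gradient $u_k$.

As $n\to\infty$, rounding each noisy sum to a multiple of $n$ recovers the grid cell of $Z_t$ with probability tending to 1. The remainder is $\sigma\xi_t$ under $D$ and $\min\{u_k,Z_t\}+\sigma\xi_t$ under $D'$.

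Now refine and extend the grid. The recovered observations converge in law to the experiment defining $f_1^{\otimes T}$. The log-likelihood ratio of that experiment is continuous and has no atoms under either hypothesis. The errors of its threshold tests, applied to the recovered observations, therefore converge to $F_1$. ∎

#### A lower bound for all black-box algorithms

The next proof combines Gaussian conditioning for matrix-vector queries, as in [17], with a correlation test of the kind used in tracing attacks [18].

**Theorem 3.3.** There is an absolute constant $C_0$ such that the following holds. Let $\varepsilon>0$, $0<\delta\le1/e$ and $a\ge1$. Put $l=\varepsilon+\ln(1/\delta)$ and $K=64a\sqrt l$. Assume
$$r\le l,\qquad d\ge C_0(l+\ln n),\qquad n\ge10(q+1)dK^2.$$
Suppose an algorithm accesses $G\in\mathbb R^{n\times d}$ through at most $r$ jvps and $q$ vjps, chosen adaptively in any order. Suppose also that:

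- it is $(\varepsilon,\delta)$-DP with respect to deleting a row, or with respect to zeroing a row;
- whenever all rows have norm at most 1, its output satisfies $\|y-G^\top\mathbf 1\|\le a\sqrt d$ with probability at least $0.9$.

Then $\delta\ge K^{-r}/10$.

*Proof.* Write $G=\Gamma/(2\sqrt d)$, and multiply $y$ by $2\sqrt d$. Under $\mathbb P$, the entries of $\Gamma$ are independent standard Gaussians. Under $\mathbb P_i$, row $\Gamma_i$ is instead $N(0,K^2I_d)$. With $\beta=1-K^{-2}$,
$$\frac{d\mathbb P_i}{d\mathbb P}=K^{-d}e^{\beta\|\Gamma_i\|^2/2}.$$
Put $y_i=y-\sum_{j\ne i}\Gamma_j$, and consider the event
$$\mathcal E_i=\{\langle\Gamma_i,y_i\rangle\ge K^2d/8,\ \ \|y_i\|\le4ad\}.$$

*Upper bound on $\mathbb P_i(\mathcal E_i)$.* If the algorithm runs with row $i$ deleted or zeroed, then $\Gamma_i$ is independent of $y_i$. In that case $\mathcal E_i$ has probability at most $\exp(-K^2/(2048a^2))\le e^{-\varepsilon}\delta$. Applying privacy for each fixed $\Gamma$ and averaging gives
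$$\mathbb P_i(\mathcal E_i)\le2\delta.\tag{5}$$

*What the queries reveal.* Append the vjp $\Gamma^\top\mathbf 1$, and pad the jvps so that they span exactly $r$ dimensions. Let $\mathcal F$ be this transcript together with the algorithm's coins. Then $z=y-\Gamma^\top\mathbf 1$ is $\mathcal F$-measurable, and $y_i=z+\Gamma_i$.

Let $\Pi_U$ and $\Pi_V$ project onto the spans of the vjp and jvp query vectors. Under $\mathbb P$, each query reveals a linear function of a conditionally Gaussian matrix. By induction on the queries, given $\mathcal F$,
$$\Gamma\overset d=\Gamma\Pi_V+\Pi_U\Gamma\Pi_V^\perp+\Pi_U^\perp\Gamma'\Pi_V^\perp,$$
where $\Gamma'$ is a fresh Gaussian matrix. Row $i$ thus has the conditional law of
$$\phi_i+\psi_i+\sqrt{1-\kappa_i}\,\zeta.$$
Here $\phi_i$ and $\psi_i$ are the $i$th rows of the first two matrices, $\kappa_i=(\Pi_U)_{ii}$, and $\zeta$ is standard Gaussian on the range of $\Pi_V^\perp$.

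We have
$$\sum_i\kappa_i\le q+1,\qquad\mathbb E\sum_i\|\phi_i\|^2\le r\,\mathbb E\|\Gamma\|_{\rm op}^2\le5rn,\qquad\mathbb E\sum_i\|\psi_i\|^2\le(q+1)d.$$
For the last bound, orthonormalize the vjp queries in order. Each response, projected off the jvp directions used so far, is a standard Gaussian in at most $d$ dimensions. Projecting off later directions only shortens it.

Call $i$ *good* if
$$\kappa_i\le\frac1{dK^2},\qquad\|\phi_i\|^2\le50r,\qquad\|\psi_i\|^2\le K^{-2},\qquad\|z\|\le2ad.$$
For a uniformly random $i$, Markov's inequality shows that each of the first three conditions fails with $\mathbb P$-probability at most $0.1$. The last fails with probability at most $0.1+ne^{-d/2}\le0.11$, by accuracy. So $i$ is good with probability at least $1/2$.

*Change of measure.* Put $s=K^{-2}+\beta\kappa_i$. A Gaussian integral gives, for good $i$,
$$\frac{d\mathbb P_i}{d\mathbb P}\Big|_{\mathcal F}=K^{-d}s^{-(d-r)/2}\exp\Big(\frac{\beta\|\phi_i\|^2}2+\frac{\beta\|\psi_i\|^2}{2s}\Big)\ge K^{-r}(1+1/d)^{-d/2}\ge e^{-1/2}K^{-r}.$$
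Completing the square also shows that, under $\mathbb P_i$ and given $\mathcal F$,
$$\Gamma_i\overset d=\phi_i+\psi_i/s+\sqrt v\,\zeta,\qquad v=(1-\kappa_i)/s.$$
For good $i$ we have $K^2/2\le v\le K^2$, and the mean has norm at most $\sqrt{50r}+K\le2K$.

If $C_0$ is large enough, then with conditional probability at least $0.9$,
$$0.8\sqrt d\le\|\zeta\|\le2\sqrt d\qquad\text{and}\qquad\langle\zeta,z\rangle\ge-2\|z\|.$$
On this event,
$$K\sqrt d/2\le\|\Gamma_i\|\le4K\sqrt d\le2ad,\qquad\langle\Gamma_i,z\rangle\ge-8Kad\ge-K^2d/8.$$
Since $y_i=z+\Gamma_i$, these inequalities imply $\mathcal E_i$. Consequently
$$\frac1n\sum_i\mathbb P_i(\mathcal E_i)\ge\frac12\cdot e^{-1/2}K^{-r}\cdot0.9\ge\frac{K^{-r}}5.$$
Comparing with (5) proves the theorem. ∎

**Consequence for training.** Consider a $(1,\delta)$-DP algorithm, with $\delta\le1/e$, that has a public schedule and uses $r$ jvps and $q$ vjps per step. Suppose that in every dimension $d$, and for all gradients of norm at most 1, it estimates each partial sum within $a\sqrt d$ with probability $0.9$.

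In one dimension, an example with constant unit gradient moves the final sum by $E$. Since $0.9>e\cdot0.1+\delta$, privacy forces $a\ge E/2$.

Now place the instance of Theorem 3.3 in one step, with zero gradients in all other steps. Once the batch size exceeds $\tilde O((q+1)\delta^{-2/r})$, this gives $a=\tilde\Omega(\delta^{-1/r})$. In the cases $r>l$ or $a<1$, the same conclusion follows from $a\ge E/2\ge1/2$, after replacing $a$ by $\max\{a,1\}$.

By Theorem 3.2(a) and Corollary 3.1, the Filter rule attains $a=\tilde O(E+\delta^{-1/r})$ with one vjp per step. The optimal error in this model is therefore
$$\tilde\Theta\big(E+\delta^{-1/r}\big).$$
We have not determined the logarithmic factors, nor whether secret sampling combined with many vjps can beat this rate.
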